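\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{theorem}[definition]{Theorem}
\newcommand{\defi}{\stackrel{\triangle}{=}}
\newcommand{\FF}{\mathbb{F}_2}

\title{Approximate Model Counting, Minimum Distance\\ and the Price of Short Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate model counters add constraints to a formula and pass the result to a SAT solver. Short constraints are preferable, and a large Hamming distance between models is known to make them safer. We determine what that distance is worth to \emph{any} black-box counter. The counter may be adaptive, may add arbitrary clauses of width $k$, and may use auxiliary variables, for example to encode the models in an error-correcting code. For formulae with $m$ variables, about $2^s$ models, minimum distance $\delta m$ and $k^2s\ll m$, the number of auxiliary variables plus the logarithm of the number of solver calls must be of order $s(1-2\delta)^k$, up to a factor $k^2$. XOR constraints attain this bound with either resource. This gives the optimal constraint length, including its leading constant. For arbitrary formulae with $2^{\Theta(m)}$ models, $me^{-\Theta(k)}$ auxiliary variables are necessary and sufficient, whereas every encoding in a code needs $m/k$. The lower bounds rest on a new inequality for random restrictions of CNF formulae, which also extends the classical gap-to-capacity bound for LDPC codes on the erasure channel to nonlinear codes.
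\end{abstract}

\section{Introduction}\label{sec:intro}

Model counting asks for the number $\#\phi$ of satisfying assignments of a Boolean formula $\phi$ in $m$ variables. Many applications need only an estimate. In Quantitative Information Flow, for instance, the leakage of a deterministic program is the logarithm of a count \cite{Smith}. The standard way to obtain an estimate goes back to \cite{Sto83,VV86} and underlies the counters of \cite{Gomes,approxmc}. To compare $\#\phi$ with $2^s$, one adds $s$ random XOR constraints and asks a SAT solver whether any model survives. Long XORs are hard on the solver, and much work has gone into shortening them \cite{EGSS14,Zhao,AT17,MA20}.

Boreale and Gorla \cite{BG19} observed that sparser XORs suffice when the models of $\phi$ are far from each other. They proposed to enforce such a distance by encoding the models in an error-correcting code, and asked for codes that make this worthwhile. Their bounds are sufficient conditions for one random scheme, which leaves two questions. How short can the constraints be, at a given minimum distance, if every algorithm and every kind of constraint is allowed? And how much can be gained from the extra variables of a code?

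We answer both questions in a model where the counter sees $\phi$ only through the solver (Section \ref{sec:two}). Each of its $q$ calls may add any CNF of width $k$, with $a$ auxiliary variables, chosen in the light of earlier answers. Suppose that the models are at distance at least $\delta m$, and put $\theta=1-2\delta$. When $k^2s$ is a small fraction of $m$, we prove that every counter has
\[
a+\log q\ \geq\ \Omega\big(s\theta^k/k^2\big)-O(1)
\]
(Section \ref{sec:three}). Conversely, XORs of length $k$ succeed with no auxiliary variables and $m\,2^{O(s\theta^k)}$ calls, or with $O(s\theta^k)$ auxiliary variables and $O(m)$ calls (Section \ref{sec:four}). The auxiliary variables are mere padding: they do not occur in $\phi$, and two of them are placed in each XOR.

Three consequences are drawn in Section \ref{sec:five}. First, for $s=m^{\Omega(1)}$ and $s=o(m)$, a counter with polynomially many calls and no auxiliary variables needs length exactly $(1+o(1))\log s/\log(1/\theta)$. Neither adaptivity nor nonlinear constraints improve the constant. Second, when $s$ is proportional to $m$ and nothing is known about the distance, the necessary and sufficient number of auxiliary variables is $me^{-\Theta(k)}$. Encoding the models in a code is therefore exponentially more expensive, as a function of $k$, than padding. Third, nonlinear codes defined by short clauses approach the erasure capacity no faster than LDPC codes do.

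The main tool is Proposition \ref{prop:restr}. It bounds the chance that a $k$-CNF with few models survives a random restriction leaving a fraction $p$ of the variables free. Switching lemmas address this when $kp$ is small, while here $kp$ must be arbitrarily large. Related work and the limits of our results are discussed in Section \ref{sec:six}.

\section{A general counting model}\label{sec:two}

Logarithms are in base $2$, and $H$ denotes entropy. The formula $\phi(x)$ has variables $x=(x_1,\ldots,x_m)$. It \emph{has distance $d$} if any two distinct models differ in at least $d$ positions. Every formula has distance $1$. A $k$-CNF is a conjunction of any number of clauses with at most $k$ literals each. Its \emph{density} is the fraction of assignments that satisfy it. An XOR of length at most $k$ is a $k$-CNF.

\subsection{A general scheme}

As in \cite{BG19}, we study the decision problem on which a counter performs binary search.

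\begin{definition}[counter]\label{def:counter}
Let $d,s,\beta\geq1$ be integers. A \emph{$(k,a,q)$-counter} for distance $d$, threshold $s$ and gap $\beta$ is a probabilistic algorithm that accesses $\phi$ only through at most $q$ adaptive calls. A call names a $k$-CNF $\psi(x,y)$, with $y\in\{0,1\}^a$, and learns whether $\phi(x)\wedge\psi(x,y)$ is satisfiable. For every $\phi$ of distance $d$, with probability at least $2/3$, the algorithm returns $0$ if $\#\phi\leq2^s$ and returns $1$ if $\#\phi\geq2^{s+\beta}$.
\end{definition}

Unless stated otherwise, $\beta=1$. There is no limit on the computation between calls. Encoding $x$ in a code is allowed: the new bits go into $y$ and the constraints that define them go into $\psi$.

Enumeration is allowed too. By depth-first search with unit clauses, one lists the first $K$ models of a query, projected on $n$ chosen variables, in at most $2nK+1$ calls. So a solver that returns its lexicographically first model, and clauses that block models already found, can be simulated at polynomial cost.

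\subsection{XOR-based decision algorithms}

Our algorithms all use a truncated average, as in \cite{AT17}.

\begin{lemma}\label{lemma:second}
Consider a random system of XORs, independent of $\phi$. Let $T$ be the number of models of its conjunction with $\phi$, projected on $n$ variables that include $x$. Suppose that $E[T]=\#\phi/2^s$ for all $\phi$. Suppose also that $E[T^2]\leq K$, for an integer $K$, whenever $\phi$ has distance $d$ and exactly $2^{s+1}$ models. Then $24K$ independent systems and $O(nK^2)$ calls decide the problem of Definition \ref{def:counter} with error at most $0.3$.
\end{lemma}
\begin{proof}
Compute $Y=\min(T,K)$ for each system, and return $1$ if the average exceeds $11/8$. If $\#\phi\leq2^s$, then $E[Y]\leq1$ and $E[Y^2]\leq K$. If $\#\phi\geq 2^{s+1}$, we may assume equality, since deleting models can only decrease $Y$. From $T-Y\leq T^2/(4K)$ we get $E[Y]\geq7/4$, and again $E[Y^2]\leq K$. In both cases Chebyshev's inequality bounds the error by $\frac1{24}(\frac83)^2<0.3$.
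\end{proof}

\section{Counting with arbitrary short clauses}\label{sec:three}

The lower bound hides a large code in a random subcube, behind a background of $2^s$ random models. A query with many solutions is satisfied by the background and so reveals nothing. We must show that a query with few solutions misses the hidden code. This is Proposition \ref{prop:restr}, which follows from Lemmas \ref{lemma:tilt} and \ref{lemma:coding} and is applied in Theorem \ref{th:lower}.

Fix a satisfiable $k$-CNF on $m$ variables, with model set $Q$ and density $\mu=2^{-t}$. Fix also $p\in(0,1)$. A \emph{random restriction} $\rho=(I,z)$ puts each variable in the free set $I$ independently with probability $p$, and gives the other variables uniform values $z$. Let $f(\rho)$ be the density of $Q$ in the resulting subcube, so that $E[f]=\mu$.

For $\gamma\in[0,1]$, with the convention $0^0=0$, put
\[
Z\defi E[f^\gamma],\qquad
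\theta_\gamma\defi\frac{1-p}{1-p+2^{1-\gamma}p},\qquad
c_\gamma\defi\frac{\theta_\gamma^k}{\theta_\gamma^k+k(1-\theta_\gamma)}.
\]
Let $P$ be the following joint law. Draw $\rho$ with probability $\Pr(\rho)f(\rho)^\gamma/Z$, and then draw $X$ uniformly among the points of $Q$ in its subcube. Let $D$ be the relative entropy of the law of $\rho$ under $P$ with respect to its original law.

\begin{lemma}\label{lemma:tilt}
Condition on $X=x$ under $P$. Each variable lies in $I$ with probability at most $1-\theta_\gamma$. Each set of at most $k$ variables is disjoint from $I$ with probability at least $\theta_\gamma^k$.
\end{lemma}
\begin{proof}
Write $f(x,I)>0$ for the density of $Q$ in the subcube through $x$ with free set $I$. This subcube contains $2^{|I|}f(x,I)$ models, and $z$ takes the required value with probability $2^{|I|-m}$. Hence
\[
P(x,I)=Z^{-1}2^{-m}\,p^{|I|}(1-p)^{m-|I|}\,f(x,I)^{\gamma-1}.
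\]
Freeing a further variable $j$ doubles the subcube and loses no model, so $f(x,I\cup\{j\})\geq f(x,I)/2$. Given $x$ and the status of all other variables, the odds that $j$ is free are therefore at most $2^{1-\gamma}p/(1-p)$. Equivalently, $j$ is fixed with conditional probability at least $\theta_\gamma$. Both claims follow by averaging and the chain rule.
\end{proof}

A variable $j$ is \emph{critical} for $x\in Q$ if flipping it gives a point outside $Q$. In that case some clause has its only true literal on $j$, and we call it a critical clause for $j$. Let $F(\rho)$ count the fixed variables that have a critical clause consisting entirely of fixed variables. The next lemma is an entropy form of the Satisfiability Coding Lemma of Paturi, Pudl\'ak and Zane \cite{PPZ}, with their proof.

\begin{lemma}\label{lemma:coding}
$E_P[F]\leq kD$.
\end{lemma}
\begin{proof}
Condition on $I$. Under $P$, the assignment $z$ satisfies every clause that avoids $I$. Reveal $z$ in a uniformly random order. Call $j$ \emph{announced} if, when its turn comes, some clause avoiding $I$ has all its literals revealed and false, except for one literal on $j$. This event depends only on earlier values, and it determines $z_j$. By the chain rule, $m-|I|-H(z)$ is at least the expected number of announced variables.

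A variable counted by $F$ comes last in its critical clause with probability at least $1/k$, and is then announced. Finally, the chain rule for relative entropy shows that $D$ is at least the average over $I$ of $m-|I|-H(z)$.
\end{proof}

\begin{proposition}[restriction inequality]\label{prop:restr}
For every $k$-CNF of density $\mu=2^{-t}$, every $p\in(0,1)$ and every $\gamma\in[0,1]$,
\[
D\geq c_\gamma t\qquad\text{and}\qquad E[f^\gamma]\leq\mu^{\gamma+(1-\gamma)c_\gamma}.
\]
In particular, the restricted formula is satisfiable with probability at most $\mu^{c_0}$.
\end{proposition}
\begin{proof}
Let $L\defi E_P[\log(1/f)]$. By the definition of $D$,
\begin{equation}\label{eq:Z}
\log(1/Z)=D+\gamma L.
\end{equation}
Since $E_P[f^{1-\gamma}]=\mu/Z$, Jensen's inequality gives $-(1-\gamma)L\leq-t+\log(1/Z)$. Together with \eqref{eq:Z}, this yields
\begin{equation}\label{eq:t}
t\leq D+L.
\end{equation}

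We now bound $L$ in terms of $D$. The edge-isoperimetric inequality \cite{Harper} says that a uniform point of a set of density $f$ in a Boolean cube has, on average, at least $\log(1/f)$ neighbours outside the set. Apply it inside the subcube of $\rho$. It shows that $I$ contains, on average, at least $L$ variables that are critical for $X$.

Let $N$ be the expected total number of critical variables of $X$. The first claim of Lemma \ref{lemma:tilt} gives $L\leq(1-\theta_\gamma)N$. Applying its second claim to one critical clause per critical variable gives $E_P[F]\geq\theta_\gamma^kN$. By Lemma \ref{lemma:coding},
\[
L\leq k(1-\theta_\gamma)\,\theta_\gamma^{-k}D.
\]
Substituting in \eqref{eq:t} gives $D\geq c_\gamma t$. Then \eqref{eq:Z} and \eqref{eq:t} give
\[
\log(1/Z)=\gamma(D+L)+(1-\gamma)D\geq\gamma t+(1-\gamma)c_\gamma t.\qedhere
\]
\end{proof}

\begin{theorem}[lower bound]\label{th:lower}
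Let $\sigma=s+\beta$ and $p=(\sqrt{2d}+2\sqrt\sigma+10)^2/m$. When $d=1$, one may instead take $p=(\sqrt\sigma+10)^2/m$. If $p<1$, every $(k,a,q)$-counter for distance $d$, threshold $s$ and gap $\beta$ satisfies both
\begin{eqnarray}
a+2\log q+\beta+5&\geq&\frac{s\,(1-p)^k}{6(1+kp)^2},\label{eq:low1}\\
a+2\log q+5&\geq&\frac{s}{1+2kp}\left(\frac{1-p}{1+p}\right)^k.\label{eq:low2}
\end{eqnarray}
\end{theorem}
\begin{proof}
\emph{The two instances.} For $n\geq2d$, Hoeffding's inequality shows that a ball of radius $d-1$ in $\{0,1\}^n$ has density at most $\exp(-(n-2d)^2/(2n))$. Let $\ell=\lfloor2(\sqrt d+\sqrt\sigma)^2\rfloor$. Then $\ell-2d\geq2\sqrt{d\sigma}+2\sigma$, which implies $(\ell-2d)^2\geq2\ell\sigma$. A greedy choice therefore gives a code of length $\ell$ and distance $d$ with $2^\sigma$ words. For the variant with $d=1$, take $\ell=\sigma$ and the whole cube. In both cases $\sqrt{pm}\geq\sqrt\ell+10$.

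Draw a random restriction $(I,z)$. By Chebyshev's inequality, $|I|<\ell$ has probability at most $0.01$, and in that case we put $C=\emptyset$. Otherwise, write the code on the first $\ell$ coordinates of $I$, with zeros on the rest of $I$. Translate it by a uniform vector on $I$ and complete it with $z$, to obtain a set $C$. Given the restriction, each point of $C$ is uniform in the subcube.

Let $S_0$ consist of $2^s$ uniform points of $\{0,1\}^m$, independent of each other and of $C$. Let $S_1=S_0\cup C$. We claim that, with probability at least $0.98$, both sets have distance $d$ and $|S_1|\geq2^\sigma$. For $d=1$ the distance is automatic. Otherwise $p<1$ gives $(m-2d)/\sqrt m\geq2\sqrt\sigma+10$. So each of the at most $2\cdot4^\sigma$ pairs that involve a point of $S_0$ is too close with probability at most $e^{-2\sigma-50}$, and the claim follows.

Run the counter, with the same coins, on formulae whose model sets are $S_0$ and $S_1$. By correctness, the two runs differ with probability at least $0.98/3>0.32$.

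\emph{Dense calls.} Put $\tau=8q2^{-s}$. A call $\psi$ is \emph{dense} if, for some $y$, the $k$-CNF $\psi(\cdot,y)$ has density at least $\tau$. For fixed coins the counter is a decision tree with fewer than $2^q$ calls. Each dense call is unsatisfiable on $S_0$ with probability at most $e^{-8q}$. So, except with probability $0.01$, all dense calls in the tree are satisfiable on both instances.

\emph{The other calls.} Fix the coins and $S_0$. This fixes the at most $q$ calls of the run on $S_0$, and $C$ is independent of them. Consider one that is not dense, and fix $y$. Given the restriction, $C$ contains a model of $\psi(\cdot,y)$ with probability at most $\min(1,2^\sigma f)\leq(2^\sigma f)^\gamma$. By Proposition \ref{prop:restr}, the unconditional probability is at most
\[
2^{\gamma\sigma}\tau^{\gamma+(1-\gamma)c_\gamma}\ \leq\ 8q\,2^{\gamma\beta-(1-\gamma)c_\gamma s}.
\]
If the runs differ, they first do so at a call that is unsatisfiable on $S_0$ and satisfiable on $C$. A union bound over the calls and the $2^a$ values of $y$ gives $8q^2\,2^{a+\gamma\beta-(1-\gamma)c_\gamma s}\geq1/4$. That is,
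\[
a+2\log q+\gamma\beta+5\ \geq\ (1-\gamma)c_\gamma s.
\]

\emph{Choice of $\gamma$.} We always have $1-\theta_\gamma\leq2p$, so $c_\gamma\geq\theta_\gamma^k/(1+2kp)$. Taking $\gamma=0$ gives \eqref{eq:low2}. Next take $1-\gamma=1/(1+kp)$. Since $2^{1-\gamma}\leq2-\gamma$,
\[
\theta_\gamma^k\geq(1-p)^k\big(1+(1-\gamma)p\big)^{-k}\geq(1-p)^k/e.
\]
As $2e<6$, this gives \eqref{eq:low1}.
\end{proof}

\section{Counting with padded XORs}\label{sec:four}

The matching algorithms use systems $Ax+By=b$ over $\FF$, with $b$ uniform. The term $By$ is borrowed from the weak extractors of Bogdanov and Guo \cite[Th.~3]{BoGu}. The point here is how few variables $y$ are needed.

A \emph{pick} in $\FF^n$ is a uniformly random unit vector, and all picks are independent. If $v$ is a sum of $h$ picks, then $E[(-1)^{\langle v,w\rangle}]=(1-2|w|/n)^h$, where $|w|$ is the Hamming weight of $w$. Throughout, $\nu\defi\#\phi/2^s$.

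\begin{lemma}\label{lemma:moments}
Let $S\subseteq\{0,1\}^m$ have $N$ points and distance at least $\delta m$, with $\theta=1-2\delta\in(0,1)$. Put $u(x,x')=1-2|x+x'|/m$. For every integer $j\geq0$,
\[
\sum_{x,x'\in S}u(x,x')^j\leq2N+2N^2\theta^{j-1}.
\]
\end{lemma}
\begin{proof}
Off the diagonal, $u\leq\theta$. This settles odd $j$, and $j=0$ is trivial. Let $j\geq2$ be even. The kernel $u$ is a Gram matrix, hence so is its entrywise power $u^{j-1}$, and therefore $\sum u^{j-1}\geq0$. Thus $\sum u^j\leq\sum u^{j-1}(1+u)$. The last summand equals $2$ on the diagonal and is at most $2\theta^{j-1}$ elsewhere.
\end{proof}

\begin{lemma}\label{lemma:gauss}
If $U$ is the average of $a$ independent uniform signs and $0\leq n\eta\leq a/4$, with $n,\eta\geq0$, then $E[(1+\eta U^2)^n]\leq\sqrt2$.
\end{lemma}
\begin{proof}
Let $G$ be an independent standard Gaussian. Since $E[e^{\xi U}]\leq e^{\xi^2/(2a)}$ for all real $\xi$, the left side is at most
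\[
E[e^{aU^2/4}]=E[e^{\sqrt{a/2}\,GU}]\leq E[e^{G^2/4}]=\sqrt2.\qedhere
\]
\end{proof}

\begin{theorem}[upper bound, known distance]\label{th:upper}
Let $\theta=1-2\delta\in(0,1)$. For formulae of distance at least $\delta m$ there are counters that use only XORs of length at most $k$, with the following parameters.
\begin{enumerate}
\item $a=0$ and $q=O(m\theta^{-2}e^{2s\theta^k})$.
\item $a=\lceil8s\theta^{k-2}\rceil$ and $q=O(m\theta^{-2})$, provided that $\theta^{k-2}\leq1/8$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $B$ be an $(s+r)\times r$ matrix of rank $r$. Let $\mathcal Z$ be the family of the $2^s$ sets of rows of $B$ that sum to zero, and put $W(\eta)=\sum_{J\in\mathcal Z}\eta^{|J|}$. Let each row of $A$ be a sum of $h$ picks in $\FF^m$. Let $T$ count the models $x$ of $\phi$ for which $Ax+By=b$ has a solution $y$.

Each model is counted with probability $2^{-s}$, so $E[T]=\nu$. Given that $x$ is counted, $x'$ is counted exactly when $A(x+x')$ lies in the image of $B$. Expanding the indicator of that subspace in characters, this has probability $2^{-s}\sum_{J\in\mathcal Z}u(x,x')^{h|J|}$. By Lemma \ref{lemma:moments},
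\begin{equation}\label{eq:second}
E[T^2]\leq2\nu+2\theta^{-1}W(\theta^h)\,\nu^2.
\end{equation}

For part 1, take $r=0$ and $h=k$. Then $W(\theta^k)=(1+\theta^k)^s\leq e^{s\theta^k}$, and Lemma \ref{lemma:second} applies.

For part 2, take $h=k-2$ and $\eta=\theta^h$. Draw $s+a$ rows, each a sum of two picks in $\FF^a$. A given set of $j$ rows sums to zero with probability $E[U^{2j}]$, with $U$ as in Lemma \ref{lemma:gauss}. Since $(s+a)\eta\leq a/4$, the expected value of $W(\eta)$ for this matrix is
\[
E[(1+\eta U^2)^{s+a}]\leq\sqrt2.
\]
Let $r\leq a$ be its rank. Keep $r$ independent columns, which preserves all dependencies among the rows. Then keep $s+r$ rows, including $r$ independent ones, which cannot increase $W$. Use the result as $B$, drawn afresh for each system. Averaging \eqref{eq:second} over $B$ gives $E[T^2]=O(1/\theta)$ at $\nu=2$. Every XOR has length at most $h+2=k$, and Lemma \ref{lemma:second} applies.
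\end{proof}

When $s$ is proportional to $m$, no assumption on the distance is needed. Most pairs of models are far apart for reasons of volume. The close pairs are separated by letting every variable occur in several XORs, as in \cite{AT17}.

\begin{theorem}[upper bound, arbitrary formulae]\label{th:free}
For each $R\in(0,1)$ there are $\kappa>0$ and $k_0$ such that the following holds for all large $m$. If $k\geq k_0$ and $Rm\leq s<m$, there is a counter for distance $1$ that uses only XORs of length at most $k$, with $a\leq me^{-\kappa k}+1$ and $q=O(m)$.
\end{theorem}
\begin{proof}
We may assume $k\leq\log^2m$, since near that value the bound on $a$ is already below $2$. Fix $\delta_0\in(0,1/2)$ whose binary entropy is $R/10$. Let $c$ be the largest even integer not exceeding $Rk/4$, and put
\[
\eta=e^{-c\delta_0},\qquad r=\lceil8\eta m\rceil,\qquad n=s+r.
\]
For $k_0$ and $m$ large we have $r\leq\delta_0m$. Hence $Rm\leq n\leq2m$ and $n\eta\leq r/4$.

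Take $y\in\FF^r$ and the system $(M_1+M_2)(x,y)=b$ of $n$ equations. Each of the $m+r$ columns of $M_1$ is a sum of $c$ picks in $\FF^n$. Each row of $M_2$ is a sum of two picks among the columns of $y$. Let $T$ count the solutions $(x,y)$ in which $x$ satisfies $\phi$, so that $E[T]=\nu$.

Two points with difference $v=(v_x,v_y)$ are both solutions with probability
\begin{equation}\label{eq:pair}
4^{-n}\sum_{J\subseteq\{1,\ldots,n\}}V_J^{c|v|}\,U^{2|J|},
\qquad V_J=1-\frac{2|J|}{n},\quad U=1-\frac{2|v_y|}{r}.
\end{equation}
The exponents are even, so both factors lie in $[0,1]$.

\emph{Far pairs: $|v_x|\geq\delta_0m$.} Put $j=\min(|J|,n-|J|)$. Then $V_J^{c|v|}\leq e^{-2jc\delta_0m/n}\leq\eta^j$ and $U^{2|J|}\leq U^{2j}$. So the sum in \eqref{eq:pair} is at most $2(1+\eta U^2)^n$. Averaging over $v_y$ with Lemma \ref{lemma:gauss}, these pairs contribute at most $2\sqrt2\,\nu^2$ to $E[T^2]$.

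\emph{Close pairs: $|v_x|<\delta_0m$.} Here $|v|\leq2\delta_0m$. Dropping the factor in $U$, these pairs contribute at most
\[
\nu\sum_{w\leq2\delta_0m}\binom{2m}{w}E[V^{cw}],
\]
where $V$ is the average of $n$ uniform signs. The term $w=0$ equals $1$. For $w\geq1$, counting pairings gives $E[V^{cw}]\leq(cw/n)^{cw/2}$. Put $w_1=\lfloor n/(4c)\rfloor$. For $1\leq w\leq w_1$, the term of index $w$ is at most
\[
\left(\frac{2ec}{R}\Big(\frac{cw}{n}\Big)^{c/2-1}\right)^{w}
\leq\left(\frac{2ec}{R}\,2^{2-c}\right)^{w}\leq2^{-w}
\]
when $k_0$ is large. For $w>w_1$ and $m$ large,
\[
E[V^{cw}]\leq E[V^{cw_1}]\leq2^{-cw_1}\leq2^{-n/5}.
\]
By the choice of $\delta_0$, all the binomial coefficients add up to at most $2^{Rm/5}\leq2^{n/5}$. So the whole sum is at most $3$.

Altogether $E[T^2]\leq3\nu+3\nu^2$, and Lemma \ref{lemma:second} applies with $K=18$.

\emph{Long rows.} The length $\Lambda$ of a row is at most $2$ plus a binomial variable of mean $c(m+r)/n\leq c/R\leq k/4$. Thus $E[2^\Lambda]\leq4e^{k/4}$, and
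\[
E\big[\Lambda\,\mathbf 1_{\Lambda>k}\big]\leq k2^{-k}\cdot4e^{k/4}\leq4k(2/3)^k.
\]
Split each row with $\Lambda>k$ into XORs of length $3$, using fewer than $\Lambda$ new variables. This does not change $T$. The counter draws a constant number of systems. By Markov's inequality, with probability at least $0.99$ they need only $O(mk(2/3)^k)$ new variables. Otherwise the counter answers arbitrarily, which keeps the error below $1/3$. The total number of auxiliary variables is $r+O(mk(2/3)^k)$. This is at most $me^{-\kappa k}+1$ for suitable $\kappa$ and $k_0$.
\end{proof}

\section{Evaluation}\label{sec:five}

\subsection{Optimal cost and optimal constraint length}

We first compare the bounds at a fixed length $k$.

\begin{theorem}[cost of length $k$]\label{th:main}
Fix $\delta\in(0,1/2)$ and $\theta=1-2\delta$, and suppose $k^2s\leq10^{-4}\theta^2m$. Every $(k,a,q)$-counter for distance $\lceil\delta m\rceil$ has
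\[
a+2\log q\ \geq\ \frac{s\theta^k}{48k^2}-6.
\]
Conversely, XORs achieve $a=0$ and $\log q=\log m+O(s\theta^k+1)$. If $\theta^{k-2}\leq1/8$, they also achieve $a=O(s\theta^k+1)$ and $q=O(m)$. The implied constants depend only on $\delta$.
\end{theorem}
\begin{proof}
In Theorem \ref{th:lower} we have $\sqrt p\leq\sqrt{2\delta}+15\sqrt{s/m}$, so $p\leq2\delta+45\sqrt{s/m}$. By Bernoulli's inequality, $(1-p)^k\geq\theta^k/2$. Now use \eqref{eq:low1} with $(1+kp)^2\leq4k^2$. The converse is Theorem \ref{th:upper}.
\end{proof}

In particular, for fixed $k$ and $\delta$, and for $s$ a small enough multiple of $m$, a counter needs either exponentially many calls or linearly many auxiliary variables. We can also fix the budget and solve for the length. The relative distance may now tend to zero.

\begin{corollary}[optimal length]\label{cor:length}
Let $m\to\infty$, with $\delta=d/m$ bounded away from $1/2$ from below and $s=o(d)$. Let the budget $w$ satisfy $w\geq2\log m$ and $s/w\to\infty$. The least $k$ that admits a counter with $a+\log q\leq w$ is
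\[
(1+o(1))\ \frac{\log(s/w)}{\log\frac1{1-2\delta}}.
\]
Moreover, for any fixed integer $K\geq2$, merely telling $\#\phi\leq2^s$ from $\#\phi\geq2^{Ks}$ within this budget requires
\[
k\geq(1-o(1))\ \frac{\log(s/w)}{\log\frac{1+2\delta}{1-2\delta}}.
\]
\end{corollary}
\begin{proof}
By Theorem \ref{th:upper}(1), it suffices to have $s(1-2\delta)^k\leq w/10$. For the lower bounds, $\sigma=o(d)$ gives $p=(2+o(1))\delta$. Put $\xi=k\ln\frac1{1-p}\geq kp$. Then \eqref{eq:low1} gives $\xi+2\ln(1+\xi)\geq\ln(s/w)-O(1)$, so $\xi\geq(1-o(1))\ln(s/w)$. Also $\ln\frac1{1-p}=(1+o(1))\ln\frac1{1-2\delta}$. The last claim follows from \eqref{eq:low2} in the same way.
\end{proof}

The second bound is asymptotically at least half of the first. Below it, even the leakage $\log\#\phi$ cannot be estimated within any constant factor.

Table \ref{tab:compare} gives the coefficients for fixed $\delta$. The scheme of \cite{BG19} includes each variable independently with probability $\lambda$. In this regime its variance bound asks for $s(1-2\lambda)^d=O(1)$, which means an expected length of $(1+o(1))\ln s/(2\delta)$.

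\begin{table}[t]
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$\delta$ & Sufficient in \cite{BG19} & Optimal & Needed for gap $\Theta(s)$\\
\hline
0.10 & 3.47 & 3.11 & 1.71\\
0.25 & 1.39 & 1.00 & 0.63\\
0.40 & 0.87 & 0.43 & 0.32\\
\hline
\end{tabular}
\end{center}
\caption{Asymptotic constraint length divided by $\log s$, for $s=m^{\Omega(1)}$ and $s=o(m)$, with polynomially many calls and no auxiliary variables.}
\label{tab:compare}
\end{table}

\subsection{Codes versus padding}

The encoding proposed in \cite{BG19} is meant for formulae whose distance is unknown. At linear rate we can compare it with the best possible use of auxiliary variables.

\begin{theorem}\label{th:rate}
Fix $R\in(0,1)$ and let $s=\lceil Rm\rceil$. There are constants $\kappa,\kappa',k_0>0$ such that the following hold for $k\geq k_0$ and large $m$.
\begin{enumerate}
\item Every $(k,a,q)$-counter for distance $1$ has $a+2\log q\geq me^{-\kappa'k}-6$.
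\item Some counter for distance $1$ has $a\leq me^{-\kappa k}+1$ and $q=O(m)$.
\item Suppose a $k$-CNF $\chi(x,y)$, with $y\in\{0,1\}^a$, encodes every $x\in\{0,1\}^m$ in a code of distance at least $2$. Then $a\geq m/k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 is \eqref{eq:low1} in the variant for $d=1$, where $p\to R$. Part 2 is Theorem \ref{th:free}.

For part 3, $\chi$ has at least $2^m$ models. Two models with different $x$ differ in at least two positions, so all of $x_1,\ldots,x_m$ are critical for every model. By \cite{PPZ}, a $k$-CNF on $n$ variables has at most $2^{n-j/k}$ models with at least $j$ critical variables. Hence $m\leq m+a-m/k$.
\end{proof}

With $\varepsilon m$ auxiliary variables and polynomially many calls, the optimal length is therefore $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$. Any method that begins by enforcing a minimum distance on all assignments needs length at least $1/\varepsilon$, whichever code it uses.

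\subsection{Nonlinear low-density codes}

Proposition \ref{prop:restr} also limits the codes that short clauses can define.

\begin{corollary}
Let $X$ be a uniform model of a $k$-CNF on $m$ variables with density $2^{-t}$. Let $Y$ be obtained by erasing each bit of $X$ independently with probability $p$. Then the mutual information satisfies
\[
I(X;Y)\leq(1-p)m-\frac{(1-p)^k}{(1-p)^k+kp}\,t.
\]
\end{corollary}
\begin{proof}
For $\gamma=1$, the law of $\rho$ under $P$ is the law of $Y$. Hence $D=(1-p)m-I(X;Y)$. Since $\theta_1=1-p$, the claim is $D\geq c_1t$.
\end{proof}

Suppose such codes are decodable, so that $H(X\mid Y)=o(m)$. Then $t\geq(p-o(1))m$, and their rate falls short of capacity by at least $p(1-p)^k/(1+kp)-o(1)$. A gap of $\varepsilon$ thus requires $k\geq(1-o(1))\log(1/\varepsilon)/\log\frac1{1-p}$ as $\varepsilon\to0$. For linear codes, bounds of this kind are due to Gallager \cite{Gall} and to Sason and Urbanke \cite{SU03}. The latter show that the leading constant is attained on the erasure channel, so nonlinear constraints do not improve it.

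\section{Conclusion}\label{sec:six}

When $\log\#\phi$ is small compared with the minimum distance, that distance determines the optimal constraint length for all black-box counters. XORs attain the optimum, and auxiliary variables enter the bounds in the same way as the logarithm of the number of calls. For arbitrary formulae with exponentially many models, padding is exponentially cheaper than encoding.

Besides \cite{BG19}, the closest algorithmic work is \cite{EGSS14,Zhao,AT17,MA20}. These papers analyse particular random XOR families. They obtain logarithmic lengths at linear rate, or constant lengths at the cost of a variance factor that multiplies the number of calls. The linear-size hash functions of \cite{IKOS} give constant width with $O(m)$ auxiliary variables, which Theorem \ref{th:free} reduces to $me^{-\Omega(k)}$ at linear rate. In coding theory, unobserved variables play a similar role in the punctured codes of \cite{PSU05}.

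Among lower bounds, Bogdanov and Guo \cite{BoGu} use a randomly shifted source to show that sparse hash functions cannot have nearly uniform output. Calabro, Impagliazzo, Kabanets and Paturi \cite{CIKP} bound the probability that an obliviously chosen $k$-CNF isolates a solution. Both concern constraints chosen in advance, and neither involves the minimum distance. The black-box model is due to Stockmeyer \cite{Sto83}. It is also used in \cite{CCKM}, which bounds the number of calls when constraints are unrestricted. H\aa stad's switching lemma \cite{Hastad} treats restrictions with $kp$ small. The restriction lemma of \cite{OAI} allows any constant $kp$, but it yields a signed expansion into narrower formulae, not a bound on satisfiability.

Several things are not settled here. The two sides of Theorem \ref{th:main} differ by a factor of order $k^2$. Our bounds do not match when $d\ll s\ll m$, where the non-adaptive bound of \cite{BoGu} has a further factor $\log(m/s)$ in the length. The lower bounds say nothing once $a\geq s$, and they do not cover counters that inspect $\phi$ or put several copies of it in one call. Finally, we have not measured running times, so whether padding helps actual solvers remains to be tested.

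\end{document}
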